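# Fair $k$-Center Clustering Below Factor 3 in Euclidean Space of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set $S$ contains a prescribed number of points from each of $m$ demographic groups. For the $k$-center objective, Kleindessner, Awasthi and Morgenstern obtained the approximation factor $3\cdot2^{m-1}-1$, and Jones, Nguyen and Nguyen reduced it to $3$. This is optimal in general metrics, even for two groups. For Euclidean data of unbounded dimension, the published algorithms with a smaller factor take time exponential in $k$. We remove this dependence for every fixed number of groups. Our main result is a randomized $(1+\sqrt3)$-approximation algorithm with running time $\mathcal O(k|S|)+k^{\mathcal O(m)}$. For two groups we give a deterministic $2.68$-approximation algorithm, also linear in $|S|$ and polynomial in $k$. Both meet all quotas exactly and work in any dimension.

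## 1 Introduction

When a large collection is presented through a few examples, those examples shape how it is perceived. A summary can be close to every data point and still omit a demographic group. Kleindessner et al. (2019) therefore studied $k$-center clustering with a quota of centers for each group. They gave algorithms linear in $|S|$ and $k$, with factor $5$ for two groups and $3\cdot2^{m-1}-1$ for $m$ groups.

In general metrics the problem has since been settled. Jones et al. (2020) achieved factor $3$ in time $\mathcal O(k|S|)$, and every smaller factor is NP-hard even for two groups (Chuzhoy et al., 2005; Thejaswi, 2026). Further progress must use a property of the metric.

Data to be summarized are often high-dimensional feature vectors compared in Euclidean distance. For such data, Lin et al. (2026) obtained the factor $1+\sqrt3\approx2.732$ in time $\mathcal O((2m)^k\,mk^2|S|\log|S|)$. They also report the factor $1+\sqrt2$, again in time exponential in $k$. To our knowledge, no published polynomial-time algorithm beats $3$ in unbounded dimension, even for two groups.

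We give such an algorithm for every fixed $m$.

| | Setting | Factor | Running time |
|---|---|---|---|
| Kleindessner et al. | any metric | $3\cdot2^{m-1}-1$ | $\mathcal O(km^2\lvert S\rvert+km^4)$ |
| Jones et al. | any metric | $3$ | $\mathcal O(k\lvert S\rvert)$ |
| Lin et al. | Euclidean | $1+\sqrt3$, $1+\sqrt2$ | exponential in $k$ |
| Theorem 1 | Euclidean, $m=2$ | $2.68$ | $\mathcal O(k^5\lvert S\rvert)$ |
| **Theorem 2** | Euclidean | $1+\sqrt3$ | $\mathcal O(k\lvert S\rvert)+k^{\mathcal O(m)}$, randomized |

If all but a constant number of centers come from one group, the factor drops to $2.58$ (Theorem 3). Unlike the algorithm of Jones et al., ours are not linear in $k$, and we do not obtain polynomial time when $m$ is unbounded.

**Outline of the paper.** Section 2 defines the problem. Section 3 presents the algorithms and the ideas behind their analysis, with full proofs in Appendix A. Section 4 covers related work, and Section 5 lists open questions.

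**Notation.** We write $[l]=\{1,\dots,l\}$, and $B(y)$ for the closed unit ball around $y$. A set is *$t$-separated* if its pairwise distances exceed $t$. A *$t$-net* of $X$ is a maximal $t$-separated subset of $X$.

## 2 Definition of Euclidean Fair $k$-Center

Let $S=S_1\dot\cup\cdots\dot\cup S_m$ be a finite collection of points in $\mathbb R^D$, and let $d$ be the Euclidean distance. Evaluating $d$ counts as one step, and our algorithms use the coordinates in no other way. We are given quotas $0\le k_i\le|S_i|$ with sum $k\ge1$. As in Kleindessner et al. (2019), we are also given a set $C_0\subseteq S$ of prescribed centers, which is empty in the table above. The problem is

$$
\operatorname*{minimize}_{C\subseteq S:\ |C\cap S_i|=k_i,\ i\in[m]}\quad \max_{s\in S}\,d(s,C\cup C_0). \tag{1}
$$

We denote its optimal value by $r^*$ and set $d(s,\emptyset)=\infty$.

Call $C$ *admissible* if $|C\cap S_i|\le k_i$ for all $i$. An admissible set can be padded to a feasible solution without increasing its cost, so it suffices to find admissible sets.

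## 3 Approximation Algorithms with Factor Below 3

We use three facts about Euclidean space.

**Lemma 1.**

(a) *Among any $j\ge2$ points in a ball of radius $R$, two are at distance at most $R\sqrt{2j/(j-1)}$.*

(b) *If $p,q\in B(y)\cap B(y')$ and $d(p,q)>\sqrt2$, then $d(y,y')<\sqrt2$.*

(c) *Let $\sqrt5<\rho<3$ and $\gamma=(\rho^2-5)/4$. If $d(y,c)\le2$, then the points of $B(y)$ at distance more than $\rho$ from $c$ lie in a ball of radius $\sqrt{1-\gamma^2}$.*

Part (c) says that a center within distance $2$ of $y$ serves all of $B(y)$ except for a small cap.

### 3.1 Fair $k$-Center with Two Groups

Suppose that we know some $r\ge r^*$ with $r>0$, and rescale so that $r=1$. Set

$$\rho=2.679,\qquad \lambda=\rho-1.$$

Then $\lambda^2>2.819>8/3$ and $4(1-\gamma^2)<2.816$. Lemma 1 gives two consequences.

- **(F1)** A $\lambda$-separated subset of a unit ball has at most three points.
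- **(F2)** If $d(y,c)\le2$, then any two points of $B(y)$ at distance more than $\rho$ from $c$ are within $\lambda$ of each other.

We keep a set $G$ of fixed centers, initially $C_0$. The symbols $k_1,k_2$ denote the quotas that remain. A point $s$ is *far from* $W$ if $d(s,G\cup W)>2$, and *unserved by* $W$ if $d(s,G\cup W)>\rho$. It is simply *far* if $d(s,G)>2$. We maintain the following invariant.

> **(I)** There is a set $O$ with exactly $k_i$ points from $S_i$, for $i=1,2$, such that every far point $p$ has a point $o(p)\in O$ within distance $1$.

Initially, $O$ is an optimal solution. The map $o(\cdot)$ is injective on every $2$-separated set of far points.

A far point $p$ is *pure* if all data points in $B(p)$ belong to the group of $p$. Then $o(p)$ also belongs to that group, and $p$ can safely take its place.

The main case is the one in which a $2$-net $Z$ of the far points of $S_1$ fits within the quota $k_1$. After we choose $Z$, every optimal center in $S_1$ has only a small cap left to serve. An optimal center in $S_2$ may still be responsible for several $\lambda$-separated points. Algorithm 1 therefore spends the quota of $S_2$ on centers that are close to as many such points as possible. When it discovers a better center, it withdraws its weaker choices.

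> **Algorithm 1: Completing a net of $S_1$**
>
> **Input:** a $2$-net $Z$ of the far points of $S_1$, with $|Z|\le k_1$.
>
> 1. Let $Y$ be an empty list of labelled points.
> 2. Repeat:
>    - Compute a $\lambda$-net $N$ of the points unserved by $Z\cup Y$. If $N=\emptyset$, return $Z\cup Y$.
>    - Let $\tau=\max_{y\in S_2}|N\cap B(y)|$. Choose a maximizer $y$, taking $y\in N$ if $\tau=1$.
>    - Delete the entries of $Y$ with label less than $\tau$.
>    - If $|Y|=k_2$, go to Step 3. Otherwise append $y$ with label $\tau$.
> 3. If some $p\in N$ has $B(p)\cap S_1=\emptyset$, report that $p$ is pure.
> 4. Otherwise return $Z\cup Y$ together with one point of $B(p)\cap S_1$ for each $p\in N$.

No point of $S_1$ is far from $Z$. Hence $N\subseteq S_2$, and the choice of $y$ is possible.

**Lemma 2.** *Under (I), Algorithm 1 either reports a pure point or returns an admissible set that leaves no point unserved. It runs in time $\mathcal O(k^4|S|)$.*

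If the nets of both groups exceed their quotas, we move gradually from one net to the other until the first quota is met exactly. To *fill $W$ from $S_i$* means to add points of $S_i$ that are far from the current $W$, one at a time, until none remains.

> **Algorithm 2: Two groups, given radius**
>
> 1. Set $G=C_0$.
> 2. For $i=1,2$, compute a $2$-net $Z_i$ of the far points of $S_i$.
> 3. If $|Z_i|\le k_i$ for some $i$, run Algorithm 1 on $Z_i$, exchanging the groups' roles if $i=2$.
>    - If it reports a pure point, add that point to $G$, reduce its group's quota by one, and go to Step 2.
>    - Otherwise return its output together with $G\setminus C_0$.
> 4. Set $Z=Z_1$. For each $b\in Z_2$ in turn:
>    - For each $z\in Z\cap S_1$, run the following *trial*. Set $W=(Z\setminus\{z\})\cup\{b\}$ and fill $W$ from $S_1$. While $|W\cap S_1|>k_1$ and some point of $W\cap S_1$ is within $2$ of $b$, delete one such point and fill $W$ from $S_1$ again.
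>    - If some trial ends with $|W\cap S_1|>k_1$, set $Z$ to that $W$ and proceed to the next $b$.
>    - Otherwise fill the result of every trial from $S_2$. Return an admissible result together with $G\setminus C_0$.

**Theorem 1.** *Running Algorithm 2 for a constant number of radii gives a deterministic $2.68$-approximation algorithm for (1) with $m=2$. Its running time is $\mathcal O((k^5+|C_0|)|S|)$.*

*Proof sketch.* The central claim is that $|N|\le k_1-|Z|$ at the end of Algorithm 1. For each optimal center, count the $\lambda$-separated unserved points that fit in its unit ball, truncated at the final value of $\tau$. After choosing $Z$, these counts sum to at most $k_1+\tau k_2-|Z|$. If $\tau\ge2$, Lemma 1 shows that each entry of $Y$ reduces the sum by at least $\tau$. If $\tau=1$, each point of $Z\cup Y$ serves the whole ball of a different optimal center. Step 4 of Algorithm 2 achieves cost $2$, because in one of its trials $o(\cdot)$ remains injective. The full proof is in Appendix A. $\square$

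### 3.2 Fair $k$-Center with Arbitrary Number of Groups

The preceding argument uses that all points left unserved by the net of one group belong to the other group. For more groups we take a different route.

By Lemma 1(a), an optimal center is within $r^*$ of at most two points of a $\sqrt3\,r^*$-separated set. Nagarajan et al. (2020) used this to reduce Euclidean $k$-supplier to edge cover. In our setting the edges carry group labels, and all quotas must be respected at once.

An *item* is a set of one or two indices together with a group label. A *fair partition* of $[h]$ is a family of items that partitions $[h]$ and uses each label $i$ at most $k_i$ times. Put

$$P=\prod_{i=1}^m(k_i+1)\le\min\{(1+k/m)^m,\ 2^k\}.$$

**Lemma 3.** *Given $h\le2k$ and $q$ items, a randomized algorithm running in time $P^2(q+k+m)^{\mathcal O(1)}$ either outputs a fair partition of $[h]$ or reports failure. If a fair partition exists, it finds one with probability at least $1/2$.*

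We need the separated set without knowing $r^*$, and we want to build the items without comparing every data point with every pair of indices. Following Jones et al. (2020), we use prefixes of a farthest-first traversal. For each prefix, only the two nearest prefix points of a data point matter.

> **Algorithm 3: Arbitrary number of groups**
>
> 1. For $j=1,\dots,2k+1$, choose $a_j\in S$ farthest from $C_0\cup\{a_1,\dots,a_{j-1}\}$. Let $\delta_j$ be that distance.
> 2. Make each $s\in S$ a candidate for every singleton in $[2k]$. For each $h=2,\dots,2k$, also make it a candidate for the indices of its two nearest points among $a_1,\dots,a_h$.
> 3. For each index set $e$ and each group $i$ containing a candidate for $e$, keep the candidate $s\in S_i$ minimizing $\max_{j\in e}d(s,a_j)$. This defines an item $(e,i)$ with *representative* $s$. The minimum is its *length*.
> 4. For each $h\in\{0,\dots,2k\}$ and each $R$ that is zero or an item length, use Lemma 3 to seek a fair partition of $[h]$ into items of length at most $R$.
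> 5. Among the partitions found, take one minimizing $R+\delta_{h+1}$ and return its representatives.

For $h=0$, the empty partition is always found.

**Theorem 2.** *Algorithm 3 always returns an admissible set. With probability at least $1/2$, its cost is at most $(1+\sqrt3)r^*$. Its running time is*

$$\mathcal O\big((k+|C_0|)|S|\big)+P^2(km)^{\mathcal O(1)}.$$

*In particular, for every fixed $m$, problem (1) has a randomized polynomial-time $(1+\sqrt3)$-approximation algorithm in any dimension.*

Repeating Step 4 a total of $l$ times reduces the failure probability to $2^{-l}$ without another pass over the data.

The two approaches can be combined when one quota dominates. This case includes the quotas $(k-1,1)$, for which Thejaswi (2026) proves hardness of every factor below $3$ in general metrics.

**Theorem 3.** *Let $t=k-k_1$. There is a deterministic $2.58$-approximation algorithm for (1) with running time $|S|^{t+\mathcal O(1)}$.*

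## 4 Related Work

**Fairness.** Problem (1), including its prescribed centers, is that of Kleindessner et al. (2019). Jones et al. (2020) match a prefix of the traversal of Gonzalez (1985) to the groups. Algorithm 3 keeps their use of prefixes but lets one center serve two prefix points.

The closest result is that of Lin et al. (2026). They construct a net for each group and enumerate center sets in the union of these nets. Theorem 2 attains their factor $1+\sqrt3$ with $(2m)^k$ replaced by $P^2$, which is polynomial in $k$ for fixed $m$. Thejaswi (2026) names Euclidean structure as a possible way around his lower bound.

**Centroid-based clustering.** Group quotas form a partition matroid, so the $3$-approximation of Chen et al. (2016) for matroid center applies. Angelidakis et al. (2021) improve it to $2.5$ on the real line.

In $k$-supplier, the potential centers need not themselves be served. Its Euclidean version has a $(1+\sqrt3)$-approximation (Nagarajan et al., 2020) and is NP-hard below $\sqrt7\approx2.646$ (Feder and Greene, 1988). Theorem 3 goes below that threshold by using that potential centers are data points. Euclidean matroid supplier remains NP-hard below $3$ (Lee et al., 2022).

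The geometric reduction behind Theorem 2 is due to Nagarajan et al. Lemma 3 applies the classical algebraic method for matchings and exact matchings (Lovász, 1979; Mulmuley et al., 1987; Camerini et al., 1992). The contribution of Theorem 2 is to combine these tools so that they meet exact quotas, with only $\mathcal O(k|S|)$ work on the full data. Greedily choosing a ball with many uncovered points, as in Algorithm 1, appears in the work of Charikar et al. (2001) on outliers.

## 5 Discussion

For a fixed number of groups, the factor $3$ can be beaten in polynomial time on Euclidean data of any dimension, with no relaxation of fairness. We do not claim that our factors are optimal, and we have not evaluated the algorithms experimentally.

The main open question is whether a factor below $3$ is possible in time polynomial in both $k$ and $m$. Algorithm 3 does not use that potential centers must themselves be served, and the hardness result of Lee et al. (2022) suggests that a positive answer has to. It would also be useful to derandomize Theorem 2 and to reduce the dependence on $k$ in Theorem 1.

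## Appendix A: Proofs

### Proof of Lemma 1

(a) Put the center of the ball at the origin. Then

$$\sum_{a<b}\|p_a-p_b\|^2=j\sum_a\|p_a\|^2-\Big\|\sum_ap_a\Big\|^2\le j^2R^2.$$

One of the $j(j-1)/2$ terms is therefore at most $2jR^2/(j-1)$.

(b) Let $z=(p+q)/2$. The parallelogram identity gives

$$d(y,z)^2=\tfrac12d(y,p)^2+\tfrac12d(y,q)^2-\tfrac14d(p,q)^2<\tfrac12.$$

The same holds for $y'$, so $d(y,y')<\sqrt2$.

(c) Put $y$ at the origin. If $c=y$, there are no such points. Otherwise write $c=-\alpha u$, where $\|u\|=1$ and $0<\alpha\le2$. If $\|p\|\le1$ and $\|p-c\|>\rho$, then

$$\langle p,u\rangle>\frac{\rho^2-1-\alpha^2}{2\alpha}\ge\frac{\rho^2-5}{4}=\gamma,$$

because the middle expression decreases in $\alpha$. Hence

$$\|p-\gamma u\|^2\le1-2\gamma^2+\gamma^2=1-\gamma^2.\qquad\square$$

### Proof of Lemma 2

**Termination.** By (F1), all labels lie in $\{1,2,3\}$. They are non-increasing along $Y$, so every deletion removes a suffix. Let $n_j$ count the entries with label $j$. Each iteration that appends an entry increases $(n_3,n_2,n_1)$ lexicographically. There are thus at most $(k+1)^3$ iterations.

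By (I) and (F1), every $N$ has at most $3k$ points. Given the distances to $G$, an iteration and the final steps each take time $\mathcal O(k|S|)$.

A return in Step 2 is clearly correct, and a point reported in Step 3 is pure. In Step 4, each point unserved by $Z\cup Y$ is within $\lambda$ of $N$, and hence within $\lambda+1=\rho$ of an added center. It remains to prove that

$$|N|\le k_1-|Z| \tag{2}$$

when Step 3 is reached.

**The final list.** From now on, $N$, $\tau$ and $Y=(y_1,\dots,y_{k_2})$ have their final values. The last iteration deleted nothing, since the list is still full. Thus $N$ is a net of the points unserved by the final $Z\cup Y$, and every label is at least $\tau$.

Write $W_i=Z\cup\{y_1,\dots,y_i\}$. We claim that for each $i\in[k_2]$:

1. $B(y_i)$ contains $\tau$ points that are $\lambda$-separated and unserved by $W_{i-1}$.
2. $y_i$ is far from $W_{i-1}$.

The net used to select $y_i$ was computed for a superset of $W_{i-1}$, so its points are unserved by $W_{i-1}$. The label of $y_i$ counts those in $B(y_i)$, which proves the first claim. If the label is $1$, then $y_i$ itself belongs to that net and is far from $W_{i-1}$. If the label is at least $2$, then (F2) rules out any point of $G\cup W_{i-1}$ within distance $2$ of $y_i$. This proves the second claim.

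In particular, $Z\cup Y$ is a $2$-separated set of far points, and $o(\cdot)$ is injective on it.

**A potential.** For $v\in O$, let $j_i(v)$ be the largest size of a $\lambda$-separated set of data points in $B(v)$ that are unserved by $W_i$. This is non-increasing in $i$. Define

$$\Phi_i=\sum_{v\in O}\min\{j_i(v),\tau\}.$$

We use two observations.

- If $v\in O\cap S_1$, then $d(v,G\cup Z)\le2$. Hence $j_i(v)\le1$ by (F2).
- If $w\in W_i$, then all of $B(o(w))$ is within $2$ of $w$. Hence $j_i(o(w))=0$.

For $v\in O\cap S_2$, the definition of $\tau$ gives $|N\cap B(v)|\le\tau$. For $v\in O\cap S_1$, this follows from the first observation. By (I), the balls $B(v)$ cover $N$, so

$$|N|\le\sum_{v\in O}|N\cap B(v)|\le\Phi_{k_2}. \tag{3}$$

**Case $\tau=1$.** The $|Z|+k_2$ distinct points $o(w)$, for $w\in Z\cup Y$, contribute zero to $\Phi_{k_2}$. The other $k_1-|Z|$ points of $O$ contribute at most one each. Now (3) gives (2).

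**Case $\tau\ge2$.** A point of $O\cap S_1$ contributes at most $1$ to $\Phi_0$, and a point of $O\cap S_2$ at most $\tau$. The $|Z|$ distinct points $o(z)$, for $z\in Z$, contribute zero. Therefore

$$\Phi_0\le k_1+\tau k_2-|Z|. \tag{4}$$

Fix $i\in[k_2]$, and let $Q$ consist of the $\tau$ points from the first claim. For $v\in O$, let $t_v$ count the points $p\in Q$ with $o(p)=v$. We show that

$$\min\{j_{i-1}(v),\tau\}-\min\{j_i(v),\tau\}\ge t_v. \tag{5}$$

- **$t_v=0$.** This follows from monotonicity.
- **$t_v=1$.** Let $p\in Q$ satisfy $o(p)=v$. Then $d(v,y_i)\le2$, so $j_i(v)\le1$ by (F2). A point unserved by $W_i$ is at distance more than $\rho$ from $y_i$, and hence more than $\lambda$ from $p$. Adding $p$ to a set that attains $j_i(v)$ shows that $j_{i-1}(v)\ge j_i(v)+1$. Since $j_i(v)+1\le2\le\tau$, we obtain (5).
- **$t_v\ge2$.** The balls $B(v)$ and $B(y_i)$ share two points at distance more than $\lambda>\sqrt2$. Lemma 1(b) gives $d(v,y_i)<\sqrt2<\lambda$. Thus $y_i$ is within $\rho$ of all of $B(v)$, and $j_i(v)=0$. Since $j_{i-1}(v)\ge t_v$ and $\tau\ge t_v$, we obtain (5).

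The numbers $t_v$ sum to $\tau$, so $\Phi_i\le\Phi_{i-1}-\tau$. With (4), this gives $\Phi_{k_2}\le k_1-|Z|$. Again (3) gives (2). $\square$

### Proof of Theorem 1

First suppose that $r\ge r^*$ and that distances are scaled so that $r=1$.

**Steps 2 and 3.** Invariant (I) holds initially. Suppose that a pure point $p$ is added to $G$. Then $o(p)$ belongs to the group of $p$, so that group's quota is positive. Every point of $B(o(p))$ is within $2$ of $p$ and is no longer far. Hence $O\setminus\{o(p)\}$ witnesses (I) for the reduced quotas.

There are consequently at most $k$ restarts. If Step 3 returns a solution, Lemma 2 shows that it is admissible for the original quotas and has cost at most $\rho$.

**Step 4.** Here $|Z_1|>k_1$ and $|Z_2|>k_2$. Before each $b$ is processed, the following hold:

- $Z$ is a $2$-separated set of far points;
- $|Z\cap S_1|>k_1$;
- $Z\cap S_2$ consists of the previously processed points of $Z_2$.

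They hold for $Z=Z_1$. During a trial, $W\setminus\{b\}$ stays $2$-separated, and $b$ is at distance more than $2$ from the other points of $W\cap S_2$. If the trial ends with $|W\cap S_1|>k_1$, then no point of $W\cap S_1$ is within $2$ of $b$ either. The three properties are therefore preserved.

Injectivity of $o(\cdot)$ gives $|Z|\le k_1+k_2$, so $|Z\cap S_2|<k_2<|Z_2|$ at all times. The algorithm thus cannot proceed past every point of $Z_2$. For some $b$, every trial ends with $|W\cap S_1|\le k_1$. A trial starts with at least $k_1$ points of $S_1$ and deletes one only when it has more than $k_1$. For this $b$, every trial therefore ends with exactly $k_1$ points of $S_1$.

At most one $z\in Z$ has $o(z)=o(b)$. Such a point is within $2$ of $b$, so it belongs to $S_1$. Consider the trial for this $z$, or any trial if no such $z$ exists. The map $o(\cdot)$ is injective on the initial $W$. Deleting points preserves injectivity, and so does adding a point that is far from $W$.

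After the final filling from $S_2$, this trial therefore satisfies $|W|\le k_1+k_2$ and $|W\cap S_1|=k_1$. It is admissible. Moreover, the result of every trial has been filled from both groups, so no point is far from it. The returned solution has cost at most $2$.

**Running time.** Computing and updating the distances to $G$ takes time $\mathcal O((k+|C_0|)|S|)$. The at most $k+1$ calls of Algorithm 1 take time $\mathcal O(k^5|S|)$.

In Step 4, every $W$ has at most $k+1$ points, because $W\setminus\{b\}$ is $2$-separated. There are $\mathcal O(k)$ choices of $b$ and $\mathcal O(k)$ trials for each. Filling never adds a point within $2$ of $b$, so a trial makes $\mathcal O(k)$ deletions and fillings. Each takes time $\mathcal O(k|S|)$, for a total of $\mathcal O(k^4|S|)$.

**Finding the radius.** Theorem 1 of Kleindessner et al. (2019) gives a feasible solution of cost $R\in[r^*,5r^*]$ in time $\mathcal O((k+|C_0|)|S|)$. If $R=0$, return it. Otherwise try the constantly many radii $R/1.0003^{\,i}$, for integers $i\ge0$, that are at least $R/5$. Abandon any run that fails or exceeds the time bound above, and return the cheapest admissible output.

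One of these radii satisfies $r^*\le r<1.0003\,r^*$. Its output has cost at most $2.679\,r<2.68\,r^*$. $\square$

### Proof of Lemma 3

The case $h=0$ is trivial. Discard items not contained in $[h]$, and construct a multigraph $H$ on the vertices $1,\dots,h,1',\dots,h'$:

- An item $(\{a,b\},i)$ gives an edge $ab$ with label $i$.
- An item $(\{a\},i)$ gives an edge $aa'$ with label $i$.
- Every two primed vertices are joined by an unlabelled edge.

The labelled edges of a perfect matching form a partition of $[h]$ into items. Conversely, any such partition leaves an even number of primed vertices unmatched, so it extends to a perfect matching. A fair partition therefore exists exactly when $H$ has a perfect matching with at most $k_i$ edges of each label $i$.

Introduce a variable $\xi_e$ for each edge and a variable $z_i$ for each group. Give an edge $e$ the value $\xi_ez_i$ if it has label $i$, and $\xi_e$ if it is unlabelled. Let $T$ be the skew-symmetric matrix whose entry above the diagonal is the sum of the values of the edges joining the two vertices. Its Pfaffian is

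$$\operatorname{Pf}(T)=\sum_M\pm\prod_{e\in M}\xi_e\prod_{i=1}^m z_i^{\,c_i(M)}.$$

Here $M$ ranges over the perfect matchings, and $c_i(M)$ counts the edges of $M$ with label $i$. Distinct matchings give distinct monomials in the $\xi_e$, so nothing cancels over any field.

Choose a prime $p$ with $2h(q+1)\le p\le4h(q+1)$. Substitute independent uniform elements of $\mathbb F_p$ for the $\xi_e$, and evaluate $\operatorname{Pf}(T)$ in the ring

$$\mathbb F_p[z_1,\dots,z_m]\big/\big(z_1^{k_1+1},\dots,z_m^{k_m+1}\big).$$

If no fair partition exists, the result is zero. Otherwise, the coefficient of some surviving monomial in the $z_i$ is a nonzero polynomial of degree $h$ in the $\xi_e$. By the Schwartz–Zippel lemma, it vanishes with probability at most $h/p$. This gives a test with no false positives and with false-negative probability at most $1/(2(q+1))$.

The Pfaffian of a $2h\times2h$ matrix over a commutative ring can be computed with $h^{\mathcal O(1)}$ additions, subtractions and multiplications (Rote, 2001; Mahajan et al., 2004). Elements of our ring have $P$ coefficients, so one ring operation costs $\mathcal O(mP^2)$ arithmetic operations.

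To find a partition, first test the full item set. Then consider each item once, and delete it if a fresh test without it is positive. With probability at least $1/2$, all of the at most $q+1$ tests are correct. In that event, if a fair partition exists, the remaining item set is inclusion-minimal among those containing one. It is therefore itself a fair partition. We check this directly and report failure if the check fails. $\square$

### Proof of Theorem 2

**Cost of a partition.** Consider a partition found for parameters $h$ and $R$. Its representatives form an admissible set, and each of $a_1,\dots,a_h$ is within $R$ of one of them. Every data point is within $\delta_{h+1}$ of $C_0\cup\{a_1,\dots,a_h\}$. The cost is therefore at most $R+\delta_{h+1}$.

**Existence of a good partition.** Let $O$ be an optimal solution. The sequence $\delta_1,\dots,\delta_{2k+1}$ is non-increasing. Let $h$ be the number of its terms that exceed $\sqrt3\,r^*$.

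The points $a_1,\dots,a_h$ are $\sqrt3\,r^*$-separated. They are also at distance more than $r^*$ from $C_0$, so each is within $r^*$ of $O$. By Lemma 1(a), a point of $O$ has at most two of them within distance $r^*$. Hence $h\le2k$ and

$$\delta_{h+1}\le\sqrt3\,r^*.$$

Assign each $j\in[h]$ to one point of $O$ within $r^*$ of $a_j$. Let $e_v$ be the set of indices assigned to $v\in O$.

If $|e_v|=1$, then $v$ is a candidate for $e_v$. If $|e_v|=2$, all other points of the prefix are at distance more than $r^*$ from $v$. The two points indexed by $e_v$ are then its two nearest in the prefix, and again $v$ is a candidate for $e_v$.

Thus, for every $v\in O\cap S_i$ with $e_v\ne\emptyset$, the item $(e_v,i)$ exists and has length at most $r^*$. These items form a fair partition of $[h]$. Let $R\le r^*$ be their largest length, with $R=0$ if $h=0$.

Step 4 tries this pair $(h,R)$ and finds a fair partition with probability at least $1/2$. In that event, the returned set has cost at most

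$$R+\delta_{h+1}\le(1+\sqrt3)r^*.$$

**Running time.** Step 1 takes time $\mathcal O((k+|C_0|)|S|)$. For each data point, the two nearest prefix points can be updated in constant time when $h$ increases by one. Steps 2 and 3 therefore make $\mathcal O(k|S|)$ updates to a table with $\mathcal O(mk^2)$ entries. Step 4 makes $\mathcal O(mk^3)$ calls to Lemma 3, each with $\mathcal O(mk^2)$ items. This gives the stated bound. $\square$

### Proof of Theorem 3

Run the polynomial-time algorithm of Kleindessner et al. (2019, Theorem 2). It has a finite approximation factor, so it returns an optimal solution if $r^*=0$.

Otherwise, try every positive pairwise distance as the radius and every feasible choice $X$ of the $t$ centers outside $S_1$. We return the cheapest admissible result. It suffices to analyze the run in which the radius is $r^*$ and $X$ agrees with an optimal solution. Rescale so that $r^*=1$, and let $O$ be the set of the $k_1$ optimal centers in $S_1$.

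Use the terminology of Section 3.1 with $G=C_0\cup X$, but now with $\rho=2.58$ and $\lambda=1.58$. Every far point is within $1$ of $O$. Compute a $2$-net $Z$ of the far points of $S_1$, and a $\lambda$-net $N$ of the points unserved by $Z$.

Every $y\in S_1$ is within $2$ of $G\cup Z$. For the present value of $\rho$,

$$3(1-\gamma^2)<2.486<\lambda^2.$$

Lemma 1(c) and (a) therefore give $|N\cap B(y)|\le2$. Finding a smallest subset of $S_1$ whose unit balls cover $N$ is thus a minimum edge cover problem, with loops allowed. It is solved in polynomial time by a maximum matching.

The balls around $O$ cover $N$. The $|Z|$ distinct centers $o(z)$, for $z\in Z$, cover no point of $N$, because $B(o(z))$ lies within distance $2$ of $z$. Hence the minimum cover has at most $k_1-|Z|$ points. Together with $Z$ and $X$, it forms an admissible set of cost at most $\lambda+1=2.58$. $\square$
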